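# On the Complexity of the 3KL and KSG Estimators in Algebraic Computation Trees: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mutual Information (MI) is commonly estimated from nearest-neighbor distances. Vollmer, Rutter and Böhm showed that two such estimators, the 3KL and the KSG, require time $\Omega(n\log n)$ in the algebraic computation tree model, for $n$ points in the real plane and any fixed number $k$ of neighbors. Their proof depends on the lower bound for integer element distinctness, and through it on topological bounds for real algebraic sets. In this article, we give a short proof of the same result that uses none of these. One construction serves both estimators and every $k$. It yields many isolated inputs with the same estimate, and counting monomials shows that a shallow tree cannot have that many. Only basic calculus and linear algebra are needed.

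## 1 INTRODUCTION

**Motivation.** MI quantifies how strongly two variables depend on each other, and in practice it has to be estimated from a sample. The estimators 3KL [4, 7] and KSG [8] do this with the $k$ nearest neighbors of each point. Vollmer, Rutter and Böhm [13, Theorems 4.1 and 4.3] proved that, for fixed $k$, algebraic computation trees need $\Omega(n\log n)$ steps to evaluate either of them.

Their two reductions are short, but they are the last link of a long chain. They start from the bound of Lubiw and Rácz [9] for integer element distinctness. That bound builds on the method of Ben-Or [3], which in turn uses the theorem of Milnor [10] and Thom [11] on Betti numbers. We replace the whole chain with an argument about as long as the two reductions alone.

**Challenges.** An estimate is a single number, and an algorithm may find it without identifying any neighbor. The proof can therefore use only the values of the estimator. The usual method counts the connected components of a set of inputs. Bounding components is where topology enters, and restricting the inputs to integers calls for a further argument.

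**Our Contributions.** We count isolated points instead of components. This simplifies both halves of the proof.

*One construction for both estimators.* We fix blocks of consecutive integers and put one movable value into each gap between blocks. At one position in the gap, the $k$-th and $(k+1)$-th neighbors of this value are tied. If all movable values are at these positions, every small displacement changes the estimate. Each assignment of values to gaps is thus an isolated input.

*Elementary counting.* Strict inequalities are irrelevant near an isolated point, so a path of the tree reduces to a system of quadratic equations. We bound the number of its isolated solutions in two paragraphs, without the theorems of Milnor–Thom, Bézout or Sard.

Together, these steps give both lower bounds of [13], in the same model, for real samples and every fixed $k$, with an explicit constant.

## 2 FUNDAMENTALS

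We first fix the estimators, in the notation of [13], and the model.

**Nearest-Neighbor based Estimation.** A *sample* is a list $P$ of $n>k$ points $p_i=(x_i,y_i)\in\mathbb R^2$ with pairwise distinct $x$-values and pairwise distinct $y$-values. We ask algorithms to be correct only on such inputs, which can only strengthen a lower bound. Write $X$ and $Y$ for the two sets of coordinates. Distances in the plane are measured in the $L_\infty$-norm.

Let $\epsilon_P^k(p_i)$ be the $k$-th smallest of the distances from $p_i$ to the other points, counted with multiplicity. Define $\epsilon_X^k(x_i)$ and $\epsilon_Y^k(y_i)$ in the same way within $X$ and $Y$. The first estimator is

$$\widehat{I_{3KL}}(P)=\psi(n)-\psi(k)+\frac1n\sum_{i=1}^n\log\frac{\epsilon_X^k(x_i)\,\epsilon_Y^k(y_i)}{\epsilon_P^k(p_i)^2}.\tag{1}$$

Here $\psi$ is the digamma function, of which we use only $\psi(k+1)-\psi(k)=1/k$.

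Next, let $\delta_x^k(p_i)$ be the maximum of $|x_i-x_j|$ over the $k$ nearest neighbors $p_j$ of $p_i$. Let $C_x^k(p_i)$ be the number of indices $j\ne i$ with $|x_i-x_j|\le\delta_x^k(p_i)$, and define $\delta_y^k$ and $C_y^k$ likewise. The second estimator is

$$\widehat{I_{KSG}}(P)=\psi(n)+\psi(k)-\frac1k-\frac1n\sum_{i=1}^n\Big(\psi(C_x^k(p_i))+\psi(C_y^k(p_i))\Big).\tag{2}$$

Our proof holds for every rule that breaks ties between neighbors.

**Algebraic Computation Trees.** Such a tree [3] has real input variables and three kinds of nodes.

- A *computation node* has one child and computes $u+v$, $u-v$, $uv$, $u/v$ or $\sqrt u$.
- A *branch node* selects one of three children according to the sign of $u$.
- A *leaf* outputs $u$.

Each operand $u,v$ is a real constant, an input, or a result computed earlier on the path. A run that divides by zero or takes the root of a negative number has no output. The running time is the *depth*, that is, the largest number of inner nodes on a path.

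The model has no logarithm, whereas Equation 1 does. We therefore allow any lossless encoding of the result: a tree *determines* an estimate $\widehat I$ on samples of size $n$ if it outputs $g(\widehat I(P))$ for some fixed injective function $g$. This covers the estimate itself as well as the product of the $n$ fractions in Equation 1.

## 3 RELATED WORK

**Complexity of MI Estimation.** The result we prove is due to Vollmer, Rutter and Böhm [13], and we know of no other proof of it. They encode each integer of a distinctness instance by a pair of close points, with one construction per estimator. They treat $k=1$ and then indicate the changes for larger $k$. They also observe that the algorithms of Evans [4] and of Vejmelka and Hlaváčková-Schindler [12] match the bound.

**Lower Bounds for Trees.** Ben-Or [3] bounds the depth of a tree in terms of the number of connected components of the set it accepts. Versions for integer inputs are due to Lubiw and Rácz [9] and Yao [14], and Hirsch [6] shortened Yao's proof. Gabrielov and Vorobjov [5] treat higher Betti numbers.

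Up to constants, our Lemma 4.1 is the special case of Ben-Or's theorem that counts only one-point components. We take two ideas from his work: describing a path by quadratic equations with one variable per operation, and using the permutations of a fixed list as hard inputs, as in the set equality problem. A reader willing to assume his theorem needs only Appendix A.2.

**Counting Critical Points.** We perturb a polynomial by a sum of high even powers, so that its critical equations become rules for lowering degrees. This device comes from the critical point method of real algebraic geometry; see Basu, Pollack and Roy [2, Chapter 12] and the survey [1, Section 2.2.3]. For isolated zeros it needs neither infinitesimals nor the theory of Gröbner bases.

## 4 LOWER BOUNDS

This section states the problems and the results. The proofs are collected in Appendix A.

**Problem 1** (3KL-Estimation). *Given a sample $P$ of $n$ points, determine $\widehat{I_{3KL}}(P)$.*

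**Problem 2** (KSG-Estimation). *Given a sample $P$ of $n$ points, determine $\widehat{I_{KSG}}(P)$.*

A point of a set $W\subseteq\mathbb R^m$ is *isolated* if some neighborhood of it contains no other point of $W$. We need one fact about the model.

**Lemma 4.1.** *Let $T$ be an algebraic computation tree with $m$ inputs and depth $d$, and let $c\in\mathbb R$. The set $W$ of inputs on which $T$ outputs $c$ has at most $3^d\,5^{m+d}$ isolated points.*

*Proof.* See Appendix A.1. □

For either estimator, we exhibit a family of samples with $m$ parameters in which a single value of the estimate is attained at $m!$ isolated points. This gives the main result.

**Theorem 4.2.** *Let $k\ge1$, $n\ge 2k+3$ and $m=\lfloor (n-k-1)/(k+2)\rfloor$. Every algebraic computation tree that solves 3KL-Estimation or KSG-Estimation on all real samples of size $n$ has depth at least*

$$m\log_{15}\frac{m}{5e}.$$

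*In particular, both problems have time complexity $\Omega(n\log n)$ for every fixed $k$.*

*Proof.* See Appendix A.2. □

The consequence for dynamic data follows as in [13]. A data structure that maintains an estimate solves the static problem when it starts empty and receives the $n$ points one by one.

**Corollary 4.3.** *For fixed $k$, maintaining the 3KL or the KSG estimate of up to $n$ real points in the algebraic computation tree model requires time $\Omega(\log n)$ per update, even amortized.*

## 5 CONCLUSIONS

We have derived the $\Omega(n\log n)$ bounds for the 3KL and the KSG, for fixed $k$, directly from the definition of an algebraic computation tree. Both have the same cause: the estimate reacts when a tie at the $k$-th neighbor is broken, and the ties can be arranged in $m!$ ways.

**Future Work.** The problems are posed for real samples, here and in [13], and our proof uses correctness on real neighborhoods of the hard inputs. The reductions in [13] produce only rational samples. It would be interesting to find an equally short argument for trees that are assumed correct only on rational inputs. Our proof also does not address approximate estimates.

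## A FORMAL PROOFS

### A.1 Proof of Lemma 4.1

*Proof.* We first count the isolated solutions of equations and then translate the paths of $T$ into equations.

**Claim 1.** *A finite system of real polynomial equations of degree at most 2 in variables $z_1,\dots,z_N$ has at most $5^N$ isolated solutions in $\mathbb R^N$.*

*Subproof.* Let $f$ be the sum of the squares of the polynomials, so $\deg f\le4$. Take any $r$ isolated solutions, and center at them disjoint closed balls that contain no other solution. Then $f$ is zero at the centers and has a positive minimum on the boundary spheres. For small $\eta>0$, the polynomial

$$f+\eta\,(z_1^6+\dots+z_N^6)$$

is therefore smaller at each center than anywhere on the surrounding sphere. Its minimum over each ball is attained in the interior, where its gradient vanishes. This gives a set $S$ of $r$ points on which

$$z_i^5=-\frac1{6\eta}\,\frac{\partial f}{\partial z_i}\qquad(i=1,\dots,N).\tag{3}$$

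The right-hand side has degree at most 3. Hence a monomial with an exponent of 5 or more agrees on $S$ with a polynomial of smaller total degree. By induction on the degree, every polynomial agrees on $S$ with a linear combination of the $5^N$ monomials whose exponents are all at most 4. By interpolation, every real function on $S$ is the restriction of a polynomial. These functions form a vector space of dimension $r$, so $r\le5^N$. ∎

The *value* of an inner node is the number it computes or tests. The *trace* of an input in $W$ is the sequence of signs of the values along its run. A trace determines the path to the leaf, so no trace is a proper prefix of another. Thus there are at most $3^d$ traces.

Fix a trace. Introduce one variable for each input and one variable $z$ for each computation node on the path, at most $m+d$ in total. Consider these equations, all of degree at most 2:

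1. For each computation node, $z=u+v$, $z=u-v$, $z=uv$, $zv=u$ or $z^2=u$, according to its operation.
2. Each value whose sign in the trace is zero equals $0$.
3. The operand of the leaf equals $c$.

Let $a$ be an isolated point of $W$ with this trace. Appending the results of its run to $a$ gives a solution $\hat a$. We show that this solution is isolated.

Let $b$ be a solution so close to $\hat a$ that every nonzero coordinate of $\hat a$ keeps its sign in $b$. Then all divisors are nonzero in $b$. Together with the equations in item 2, closeness also gives every value the sign listed in the trace. In particular, the variables of square roots are nonnegative. Each equation in item 1 therefore forces $z$ to be the result of its operation.

By induction along the path, the input part $t$ of $b$ follows this path, and the other coordinates of $b$ are the results of its run. By item 3, $t\in W$. If $b$ is close enough to $\hat a$, then $t=a$ because $a$ is isolated, and so $b=\hat a$.

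By Claim 1, each trace belongs to at most $5^{m+d}$ isolated points of $W$. Summing over the traces proves the lemma. □

### A.2 Proof of Theorem 4.2

*Proof.* For $j=0,\dots,m$, let the *block* $B_j$ consist of consecutive integers starting at $j(4k+1)$. The blocks $B_0,\dots,B_{m-1}$ have $k+1$ elements each, and $B_m$ has $n-m(k+2)\ge k+1$ elements. This makes $n-m$ block values. In the gap between $B_{j-1}$ and $B_j$, mark the position

$$h_j=j(4k+1)-2k\qquad(j=1,\dots,m).$$

Figure 1 shows the arrangement.

```
   B_0        h_1          B_1        h_2          B_2
 ● ● ● · · ○ · · · ● ● ● · · ○ · · · ● ● ●
 0   2     5       9   11    14      18  20
```

**Figure 1: Blocks (●) and marked positions (○) for $k=2$. The distances from 5 to its nearest block values are 3, 4, 4.**

For $t\in\mathbb R^m$, let $v_1,\dots,v_n$ be the numbers $t_1,\dots,t_m$ followed by the block values in increasing order. Let $\epsilon(v_i)$ be the $k$-th smallest distance from $v_i$ to the other values, and let $C(v_i)$ be the number of other values at distance at most $\epsilon(v_i)$. We consider $t$ of the form

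$$t_i=h_{\pi(i)}+s_i,\qquad |s_i|<\tfrac12,\tag{4}$$

where $\pi$ is a permutation of $\{1,\dots,m\}$. Each gap then holds exactly one $t_i$, and all $n$ values are distinct.

**Claim 2.** *For each block value $v$, the numbers $\epsilon(v)$ and $C(v)$ are independent of $\pi$ and $s$. Moreover,*

$$\epsilon(t_i)=2k-|s_i|,\qquad C(t_i)=\begin{cases}k+1&\text{if }s_i=0,\\ k&\text{otherwise.}\end{cases}$$

*Subproof.* The distances from $t_i$ to the block on its left are $k+1+s_i,\dots,2k+1+s_i$. Those to the block on its right are $2k-s_i,\ 2k+1-s_i,\dots$. All other values lie beyond these two blocks. In increasing order, the distances from $t_i$ thus begin with $k-1$ numbers below $2k-\frac12$, continue with $2k-|s_i|$ and $2k+|s_i|$, and then exceed $2k+\frac12$. This proves both formulas.

All these distances exceed $k$, so a block is more than $k$ away from every value outside it. A block value has at least $k$ others of its own block within distance $k$. Hence its block alone determines $\epsilon(v)$ and $C(v)$. ∎

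We now turn the values into samples. Below, $c_1$ and $c_2$ denote constants that depend only on $n$ and $k$.

*The 3KL.* Let $M$ be the largest block value, and let $P(t)$ consist of the points $p_i=(iM,v_i)$. All $v_i$ lie in $[0,M]$, so the distance between two points is their $x$-distance. Thus $\epsilon_P^k(p_i)=\epsilon_X^k(x_i)$ is independent of $t$, while $\epsilon_Y^k(y_i)=\epsilon(v_i)$. Equation 1 and Claim 2 give

$$\widehat{I_{3KL}}(P(t))=c_1+\frac1n\sum_{i=1}^m\log\Big(1-\frac{|s_i|}{2k}\Big).\tag{5}$$

*The KSG.* Let $P(t)$ consist of the points $p_i=(v_i,v_i)$. However ties are broken, $\delta_x^k(p_i)=\delta_y^k(p_i)=\epsilon(v_i)$, and so $C_x^k(p_i)=C_y^k(p_i)=C(v_i)$. Equation 2 and Claim 2 give

$$\widehat{I_{KSG}}(P(t))=c_2+\frac{2}{nk}\,\big|\{i: s_i\ne0\}\big|.\tag{6}$$

In both cases, the estimate equals the respective constant $c\in\{c_1,c_2\}$ exactly when $s=0$.

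Suppose that a tree of depth $d$ determines the estimate, with encoding $g$. Every coordinate of $P(t)$ is a constant or one of the $t_i$. Substituting these operands gives a tree of depth $d$ with inputs $t_1,\dots,t_m$. On inputs of the form (4), it outputs $g(c)$ exactly when $s=0$. The $m!$ points $(h_{\pi(1)},\dots,h_{\pi(m)})$ are therefore isolated among the inputs with output $g(c)$. Lemma 4.1 yields

$$15^d\,5^m\ \ge\ m!\ \ge\ (m/e)^m,$$

that is, $d\ge m\log_{15}\frac{m}{5e}$. For fixed $k$ we have $m=\Theta(n)$, and hence $d=\Omega(n\log n)$. □
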